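# The Contingency Screening Problem in Lossless Power Grids and Oscillator Networks: One Ordering of the Lines Makes All Transfer Flows Approximate Step Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the disturbances that overload a network seems to require testing every disturbance against every line, at a cost quadratic in the number $M$ of lines. We show that this cost can be avoided once a tolerance $\epsilon$ is allowed. The lines of any connected network with positive couplings can be put in a single order in which every unit electrical flow between two nodes is, on every line, within $\epsilon$ of a step function with $K=(\Lambda/\epsilon)^{O(1)}$ steps. Here $\Lambda$ is logarithmic in $M$ and in the ratio of the largest to the smallest coupling. A randomized algorithm finds the order and the step functions in time $MK$.

We apply this to the steady states of lossless grids whose line angles are bounded away from $90^\circ$. In the linearized model, time $MK$ suffices to find the worst overload caused by each node, up to $\epsilon$ times the disturbed power. It also suffices to find the largest angle difference after each non-disconnecting line outage, including the angle across the opened line, up to a factor $1\pm\epsilon$. For fixed $\epsilon$ the nodal result extends to the nonlinear power flow, with an added error term proportional to a resistance distance. Under the Strong Exponential Time Hypothesis, accuracy relative to arbitrary line ratings cannot be obtained at a comparable cost. Our exponents are large, and the results are asymptotic.

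## Introduction

A power grid is operated so that no single failure overloads it. Tyloo, Pagnier and Jacquod [1] asked how to isolate, fast enough for real-time use, a set of components that contains all the critical ones. They ranked nodes by quadratic measures of the linear response and expressed these measures through resistance centralities. A quadratic measure averages over the network, however, and one overloaded line is enough to make a contingency critical. A list that misses no critical contingency must control a maximum over all lines.

This maximum is what makes the problem expensive. The classical method tabulates the flow that each contingency sends through each line [2], and the table has quadratic size. Discarding small entries does not help in general. On a ring or a ladder, a typical transfer sends a finite fraction of its power through a finite fraction of all lines.

Several shortcuts are known. Performance indices [3] are fast but can misorder contingencies. Recent methods share matrix factorizations between contingencies [4] or bound the error of the linear prediction [5]. Random projections give all resistance distances in nearly linear time [6], and related sketches locate the lines that hold a large share of the energy [7]. For a unit transfer across a resistance distance $\Omega$, such sketches give the flow on a line of coupling $w$ to within $\epsilon\sqrt{w\Omega}$. This is of order $\epsilon\sqrt M$ on a ring. Kirchhoff's spanning tree formula [8] lets one estimate a single entry of the table to within $\epsilon$, but does not locate the worst entry. We know of no earlier algorithm that finds the worst line for every contingency, at this accuracy and on every network, in time $M^{2-\gamma}$ for some $\gamma>0$.

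Here we show that the table has a simple structure. After one reordering of the lines, each of its rows is close to a step function with few steps. For trees this is the heavy path decomposition [9]. We prove that an approximate version holds on all weighted graphs, compute it in nearly linear time, and use it to screen contingencies.

## The Model and Approach

We consider the swing equations on a connected network with $n$ nodes and $M$ lines,

$$m_i\ddot\theta_i+d_i\dot\theta_i=P_i-\sum_j b_{ij}\sin(\theta_i-\theta_j). \tag{1}$$

Each line $f$ has a coupling $b_f>0$ and a fixed orientation. We write $\nabla_fu$ for the value of $u$ at its tail minus the value at its head. Let $\theta^{(0)}$ be a synchronous state whose line angles $\delta_f$, taken modulo $2\pi$, satisfy $|\delta_f|\le\Delta<\pi/2$. Its line flows are $p_f=b_f\sin\delta_f$. We fix $\Delta$ and put $c=\cos\Delta$.

Linearizing about this state gives the Laplacian $\mathbb L$ with weights $w_f=b_f\cos\delta_f$. The transfer flow and the resistance distance between nodes $k$ and $l$ are

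$$I^{kl}_f=w_f\nabla_f\,\mathbb L^\dagger(e_k-e_l),\qquad \Omega_{kl}=(e_k-e_l)^\top\mathbb L^\dagger(e_k-e_l). \tag{2}$$

We write $I^g$ and $\Omega_g$ when $k$ and $l$ are the tail and head of a line $g$.

We use two performance measures. A *nodal contingency* changes $P$ by $\delta P_0(e_k-e_l)$, as when a generator trips and another node compensates. If the line flows change by $z_f$ and the lines have ratings $\bar p_f$, the worst overload is

$$\mathcal O=\max_f\big(|p_f+z_f|-\bar p_f\big). \tag{3}$$

In the linearized model $z=\delta P_0I^{kl}$.

A *line contingency* removes a line $e$ without disconnecting the network. If the angles change by $\phi$, the largest angle difference is

$$\Theta_e=\max_f|\delta_f+\nabla_f\phi| . \tag{4}$$

This maximum includes $f=e$, the standing angle across the opened line.

Throughout, $0<\epsilon<1$ and

$$\Lambda=\log_2(4Mw_{\max}/w_{\min}).$$

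Time counts arithmetic operations. "With high probability" means with probability at least $1-M^{-C}$ for any prescribed constant $C$.

## Transfer Flows and Step Functions

Given an order of the lines, a function on lines has $K$ *steps* if it is constant on each of at most $K$ intervals that partition the order.

**Theorem 1.** *For every connected network with positive weights $w_f$ there is an order of the lines with the following property. For all nodes $k,l$ there is a function $\hat I^{kl}$ with $K=(\Lambda/\epsilon)^{O(1)}$ steps such that*

$$\max_f|I^{kl}_f-\hat I^{kl}_f|\le\epsilon . \tag{5}$$

*The exponent is absolute. A randomized algorithm, which succeeds with high probability, computes such an order in time $MK$ and afterwards returns any $\hat I^{kl}$ in time $K$.*

Nothing is assumed about degrees, planarity or the spectral gap. The statement resembles the low-crossing orders of computational geometry [10], but it rests on two properties of electrical networks.

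The first is a rigidity property. Take $d$ unit currents and record on each line the vector of their $d$ values. These vectors could a priori fill a cube of dimension $d$. We prove that they lie close to a number of points that is only polynomial in $d$. The proof views the network as a web under tension in $\mathbb R^d$ and applies a determinant inequality from the theory of conservation laws [11].

The second property reduces all transfers to a small $d$. We cut the random walk at randomly chosen terminals, an idea used in Ref. [12]. This writes every transfer flow as a combination of elementary currents. The Markov property then shows that, outside a small fraction of the lines, each elementary current overlaps few others of the same or a larger scale.

All proofs are in the Supplementary Material.

## Ranking of Contingencies

A maximum over an interval can be read from a precomputed table. Theorem 1 therefore replaces a search over $M$ lines by $K$ such readings.

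**Theorem 2.** *In the linearized model, the following hold with high probability, with $K=(\Lambda/c\epsilon)^{O(1)}$.*

*(a) For arbitrary ratings, after preprocessing in time $MK$, the overload $\mathcal O$ of any nodal contingency is found in time $K$ with error at most $\epsilon|\delta P_0|$.*

*(b) The angles $\Theta_e$ of all line contingencies are found within a factor $1\pm\epsilon$ in total time $MK$.*

*The same holds for the DC model, where $w_f=b_f$ and $p_f=b_f\delta_f$, with $c$ replaced by $1$.*

This gives a list of the kind sought in Ref. [1], for steady-state overloads. Keep the nodal contingencies whose estimated overload exceeds $-\epsilon|\delta P_0|$. Every critical contingency is kept, and every one that is kept brings some line above its rating or within $2\epsilon|\delta P_0|$ of it.

We turn to the nonlinear equations. Let $s(x)$ equal $\sin x$ on $[-\Delta,\Delta]$, continued linearly with slope $c$ outside this interval. By strict convexity there is a unique $\phi$, up to a constant, for which the flow changes

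$$z_f=b_f\big[s(\delta_f+\nabla_f\phi)-\sin\delta_f\big] \tag{6}$$

carry the transfer $\delta P_0(e_k-e_l)$. Suppose that $\bar p_f\le b_f\sin\Delta$ for all $f$. Then $\mathcal O\le0$ exactly when the disturbed Eq. (1) has a synchronous state $\theta^{(0)}+\phi$ with all $|\delta_f+\nabla_f\phi|\le\Delta$ and all flows within their ratings.

**Theorem 3.** *Let $K'=(\Lambda/\epsilon)^{C_\Delta\log(2/\epsilon)}$, where $C_\Delta$ depends only on $\Delta$. After randomized preprocessing in time $MK'$, any nodal contingency chosen independently of the random bits is processed in time $K'$. With high probability, the output is a function with $K'$ steps that differs from the nonlinear flow changes (6), on every line, by at most*

$$\epsilon\,|\delta P_0|\,\big(1+|\delta P_0|\,\Omega_{kl}\big), \tag{7}$$

*together with an estimate of $\mathcal O$ with the same error.*

The product $|\delta P_0|\Omega_{kl}$ is the linear estimate, in radians, of the angle shift between the two nodes. When it is bounded, the error is of order $\epsilon|\delta P_0|$, however many lines respond nonlinearly. For fixed $\epsilon$ and $\Delta$, one contingency at each of the $n$ nodes is thus screened in total time $M\Lambda^{O(1)}$. The proof combines Theorem 1 with the localization of electrical flows [13] and with precision sampling [14].

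Our tolerance on flows is set by the size of the disturbance. One might prefer a tolerance proportional to the rating of each line. This is out of reach under the Strong Exponential Time Hypothesis (SETH).

**Proposition 4.** *Assume randomized SETH and let $\gamma>0$. No algorithm running in time $M^{2-\gamma}(\Lambda/\epsilon)^{O(1)}$ can, for arbitrary ratings and a given node $o$, estimate $\max_f|I^{ko}_f|/\bar p_f$ within a factor $1\pm\epsilon$ for every $k$.*

## Conclusion

At any fixed additive accuracy, the transfer flows of an arbitrary network have an interval structure like that of paths in a tree. This removes the quadratic cost from the screening problems above.

Several questions remain open. We have treated steady states of lossless networks, and not transients, losses or voltage magnitudes. Line outages are covered only in the linearized and DC models, and with the angle criterion (4). The dependence on $\epsilon$ in Theorem 3 is quasi-polynomial. Finally, our exponents are too large to predict the performance on present grids, which we have not tested numerically.

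---

# Supplementary Material

## Standard Tools

The letter $C$ denotes constants that may change from line to line.

**(T1) Currents [8].** A current $w_f\nabla_fu$ has no directed cycle, so it is a weighted sum of directed paths from sources to sinks. If $\|\mathbb Lu\|_1\le2$, their total weight is at most $1$. Each line, and each level of $u$, is then crossed by a current of at most $1$. The unit current from a node to a grounded set equals the expected net number of crossings by the random walk stopped on that set.

**(T2) Solvers [15].** For a Laplacian, with or without grounded nodes, one can construct with high probability a symmetric linear operator that approximates its (pseudo)inverse within $1\pm\nu$ as a quadratic form. Construction and application take time $M(\log M)^{O(1)}\log(1/\nu)$.

**(T3) Sketches [16].** For $0<\zeta<1$ there is an efficiently generated random matrix $S$, with $M$ columns and $(\log M/\zeta)^{O(1)}$ rows, with the following property. For each fixed $a$, with high probability, one obtains from $Sa$ in time $(\log M/\zeta)^{O(1)}$:

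- a sparse vector $\hat a$ with $\|\hat a-a\|_\infty\le\zeta\|a_{\rm tail}\|_2$, where $a_{\rm tail}$ omits the $\lceil\zeta^{-2}\rceil$ largest entries;
- a number between $\|a\|_1$ and $2\|a\|_1$;
- the norm $\|a\|_2$ within a factor $1\pm\zeta$.

**(T4) Localization [13, Theorem 1.5].** Let $(\mathbb Bu)_f=\sqrt{b_f}\,\nabla_fu$, and let $\Pi$ be the orthogonal projection onto the range of $\mathbb B$. The entrywise absolute value $|\Pi|$ has operator norm $O(\log^2n)$.

We adopt two conventions. First, if $K$ or $K'$ exceeds $M$, direct computation meets the stated bounds after enlarging the exponent. We may therefore assume that only polynomially many sketches are decoded. In the analysis, a failed decoding is replaced by the exact answer. With high probability this changes nothing.

Second, we write the proofs with exact solves. The operator in (T2) is fixed before the sketches are drawn, so in practice we take exact sketches of slightly perturbed vectors. When $\log(1/\nu)$ is a large multiple of $\Lambda+\log(1/c\epsilon)$, these perturbations are far below all tolerances used below.

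## Rigidity of Simultaneous Currents

**Lemma S1.** *Let $u_1,\dots,u_d$ satisfy $\|\mathbb Lu_i\|_1\le2$, and put $\mathbf j_f=(w_f\nabla_fu_i)_{i\le d}$. For $0<\zeta<1$, the vectors $\mathbf j_f$ are covered by $C\Lambda(d/\zeta)^{11}$ Euclidean balls of radius $\zeta$.*

*Proof.* Map the nodes to $\mathbb R^d$ by $U=(u_1,\dots,u_d)$ and draw each line $f$ as a segment. Let $x_f$ be its midpoint and $\nu_f$ the uniform probability measure on it. Define

$$\sigma=\sum_fw_f\,\nabla_fU\,(\nabla_fU)^\top\nu_f,\qquad \mu=\operatorname{tr}\sigma,\qquad \varsigma=\sum_v|\mathbb LU(v)|\,\delta_{U(v)} . \tag{S1}$$

The measure $\mu$ gives segment $f$ a mass $|\mathbf j_f|$ per unit length. The source measure $\varsigma$ has total mass at most $2d$. All balls in the next three steps are open.

*Step 1: mass and persistence.* By (T1), the $\sigma_{ii}$-measure of a slab in direction $i$ is at most its width. Hence

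$$\mu(B(x,r))\le2dr. \tag{S2}$$

Let $B=B(x_f,r)$ and let $\xi$ be a unit vector. Decompose the current of the potential $\xi\cdot U$ into paths. The paths through $f$ have total weight $|\mathbf j_f\cdot\xi|$. Those that end in $B$ weigh at most $\varsigma(B)$, and each of the others travels a length at least $r$ inside $B$. By the Cauchy–Schwarz inequality,

$$r\big(|\mathbf j_f\cdot\xi|-\varsigma(B)\big)\le\sum_gw_g|\xi\cdot\nabla_gU|\,|\nabla_gU|\,\nu_g(B)\le\sqrt{\xi^\top\sigma(B)\xi\;\mu(B)}\le\mu(B). \tag{S3}$$

*Step 2: a determinant bound.* Let $e_2$ denote the sum of the principal $2\times2$ minors. We claim that disjoint balls $B_1,B_2,\dots$ of common radius $r$ satisfy

$$\sum_ke_2(\sigma(B_k))\le Cd^2r^2. \tag{S4}$$

Fix two coordinates and push the corresponding $2\times2$ block of $\sigma$ forward to their plane. Pairing its row $a$ with the gradient of a smooth function $\psi$ on that plane gives

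$$\sum_fw_f\nabla_fu_a\,\nabla_f(\psi\circ U)=\sum_v\mathbb Lu_a(v)\,\psi(U(v)).$$

So the divergence of each row has total variation at most $2$. Convolve with a smooth, compactly supported probability density that is at least $1/(25r^2)$ on the disc of radius $2r$. The result is a smooth, compactly supported, positive semidefinite field $\Sigma(t,y)$ with

$$\partial_t\Sigma_{11}+\partial_y\Sigma_{12}=\kappa_1,\qquad\partial_t\Sigma_{12}+\partial_y\Sigma_{22}=\kappa_2,\qquad\|\kappa_a\|_1\le2 .$$

We now use the argument of Bony and Serre [11]. Put $G_1=\int_{-\infty}^y\Sigma_{11}$ and $G_2=\int_y^\infty\Sigma_{12}$. Multiplying the second equation by $G_1$, integrating by parts and using the first gives

$$\int\det\Sigma=-\int(G_1\kappa_2+G_2\kappa_1).$$

Integrating the two equations over half-planes gives $\int\Sigma_{11}\,dy\le2$ and $\int\Sigma_{22}\,dt\le2$. Thus $0\le G_1\le2$. Integrating the second equation over a quadrant then gives $|G_2|\le4$. Hence $\int\det\Sigma\le12$.

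On the projection of $B_k$, which is a disc of area $\pi r^2$, the contribution of $B_k$ to $\Sigma$ dominates the block of $\sigma(B_k)$ divided by $25r^2$. The determinant is monotone and superadditive on positive semidefinite matrices. The determinants of these blocks therefore sum to at most $Cr^2$. Summing over pairs of coordinates proves (S4).

*Step 3: counting directions.* Take a maximal family $\mathcal F$ of lines such that $|\mathbf j_f|\ge\zeta$ and $|\mathbf j_f\wedge\mathbf j_g|\ge\zeta^2$ for all distinct $f,g\in\mathcal F$. Every current vector lies within $\zeta$ of the origin or of an axis $\mathbb R\mathbf j_f$ with $f\in\mathcal F$. All current vectors have norm at most $\sqrt d$. They are therefore covered by $1+3|\mathcal F|\sqrt d/\zeta$ balls of radius $2\zeta$.

It remains to bound $|\mathcal F|$, and we may assume $|\mathcal F|\ge2$. Put $\beta=\zeta^2/(2\sqrt d)$. For distinct $f,g\in\mathcal F$, the matrix with columns $\mathbf j_f,\mathbf j_g$ has smaller singular value at least $\zeta^2/\sqrt{2d}$. Every unit vector $\xi$ in their span thus satisfies

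$$\max(|\mathbf j_f\cdot\xi|,|\mathbf j_g\cdot\xi|)\ge\beta. \tag{S5}$$

Each segment of $\mathcal F$ has length at least $r_0=\zeta/w_{\max}$. Let $r_f$ be the distance from $x_f$ to the nearest midpoint of another member of $\mathcal F$. Then $r_f\le\sqrt d\,M/w_{\min}$. Divide $\mathcal F$ into a first class with $r_f<r_0$, for which we set $r=r_0$, and classes with $r\le r_f<2r$ for $r=r_0,2r_0,\dots$. There are $O(\Lambda+\log(d/\zeta))$ classes.

Within one class, choose a maximal collection of disjoint balls $B(x_f,3r)$. At most $4d/\beta$ of them have source mass above $\beta/2$. Any other chosen ball $B$ contains $B(x_f,r)$ and $B(x_g,r)$, where $g$ is the nearest neighbor of $f$. By (S2), (S3) and (S5),

$$\xi^\top\sigma(B)\xi\ge r\beta^2/(8d)$$

for all unit vectors $\xi$ in a plane. Hence $e_2(\sigma(B))\ge(r\beta^2/8d)^2$. By (S4), at most $Cd^4/\beta^4$ balls were chosen.

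Now give each member $f$ of the class a private part of $\mu$ inside $B(x_f,r/2)$. In the first class, take the contribution of its own segment, which has mass at least $\zeta r$. In the other classes these balls are disjoint, and we take the whole ball. By (S3) its mass is at least $\zeta r/4$, except for at most $4d/\zeta$ balls with source mass above $\zeta/2$.

Every private part lies within $7r$ of a chosen center. By (S2), each center accounts for at most $56d/\zeta$ parts of mass at least $\zeta r/4$. The class therefore has at most $Cd^7/\zeta^9$ members. Summing over classes and halving $\zeta$ proves the lemma. ∎

## Decomposition into Elementary Currents

Fix a reference node $o$ and write $I^k=I^{ko}$, so that $I^{kl}=I^k-I^l$. Insert a node, also called $f$, in the middle of each line $f$, and give both halves weight $2w_f$. Transfer flows are unchanged. The current "on $f$" now means the current on its first half.

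Let $F$ be a set of lines, and put $H=\lceil\log_2M\rceil+1\le\Lambda$. Give each $z\in F$ an independent level $j(z)\in\{0,\dots,H-1\}$, with $\Pr[j(z)\ge j]=2^{-j}$ in this range. For $0\le j\le H$ let

$$\mathcal C_j=\{o\}\cup\{z\in F:j(z)\ge j\},$$

and let $T_j$ be the time at which the random walk first hits $\mathcal C_j$.

For $z\in F$, let $Q^z$ be the unit current from $z$ to the grounded set $\mathcal C_{j(z)+1}$. For an original node $k$, let $Q^k$ be the unit current from $k$ to the grounded set $\mathcal C_0$. Let $a_{kz}$ be the probability that the walk from $k$ is at $z$ at time $T_{j(z)}$. Cutting the walk at the times $T_0\le\dots\le T_H$ and using (T1) gives

$$I^k=Q^k+\sum_{z\in F}a_{kz}Q^z,\qquad\sum_za_{kz}\le\Lambda,\qquad\sum_{f\in F}|Q^k_f|\le1 . \tag{S6}$$

The last bound holds because these half-lines end in the grounded set.

Let $q(z,f)$ be the probability that the walk from $z$ visits $f$ no later than $T_{j(z)+1}$. The first arrival at $f$ contributes $0$ or $1$ to the net number of crossings of its first half. The rest of the walk contributes an expected amount in $[-1,0]$. Hence

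$$|Q^z_f|\le q(z,f). \tag{S7}$$

Call $f\in F$ *light* if $\sum_zq(z,f)\le\ell$, where $\ell=30\Lambda$.

**Lemma S2.** *(a) The expected number of lines in $F$ that are not light is at most $|F|/10$.*

*(b) For every $z\in F$ and $\eta>0$, at most $2\ell/\eta^3$ elements $z'$ with $j(z')\ge j(z)$ admit a light $f$ with $q(z,f)\ge\eta$ and $q(z',f)\ge\eta$.*

*Proof.* (a) Condition on $j(z)=j<H-1$. Each other element of $F$ lies in $\mathcal C_{j+1}$ with probability $2^{-j-1}$, independently of the other elements and of the unstopped walk. The walk therefore visits on average at most $1+2^{j+1}\le3\cdot2^j$ elements of $F$ up to time $T_{j+1}$. This bound also holds at the top level, where $2^j\ge M$. Thus $\mathbb E\sum_{z,f}q(z,f)\le3\Lambda|F|$, and Markov's inequality applies.

(b) Let $z_1,\dots,z_N$ be such elements, with witnesses $f_1,\dots,f_N$. Let $\pi(f,g)$ be the probability that the walk from $f$ visits $g$ no later than $T_{j(z)+1}$. Let $Z$ count the indices $i$ for which the walk from $z$ visits $f_i$ by that time. The strong Markov property gives

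$$\eta^2N^2\le(\mathbb EZ)^2\le\mathbb EZ^2\le2\sum_{i,l}\pi(f_i,f_l).$$

So some $l$ has $\sum_i\pi(f_i,f_l)\ge\eta^2N/2$. Since $\mathcal C_{j(z_i)+1}\subseteq\mathcal C_{j(z)+1}$, we also have $q(z_i,f_l)\ge q(z_i,f_i)\,\pi(f_i,f_l)$. Because $f_l$ is light, summing over $i$ gives $\ell\ge\eta^3N/2$. ∎

## Construction of the Order

*Proof of Theorem 1.* We describe one round, which orders on average at least 70% of a given set $F$. Put

$$\eta=\frac{\epsilon}{12\Lambda},\qquad D=\frac{4\ell}{\eta},\qquad\zeta=\frac{\eta}{60D},\qquad d=\Big\lceil\frac{16\ell}{\eta^3}\Big\rceil .$$

Let $N_0$ be the bound of Lemma S1 for these $d$ and $\zeta$ in the subdivided network, and put $R=10DN_0$.

*Sketching.* Draw the levels, and apply (T3) to three families of vectors:

- $(Q^z_f)_z$ for each $f\in F$;
- $(a_{kz})_z$ for each node $k$;
- $(Q^k_f)_{f\in F}$ for each node $k$.

One sketch row $S_i$ costs at most $H$ solves for a whole family. Indeed, $\sum_zS_{iz}Q^z$ is a sum over levels of currents with prescribed injections. Next, $\sum_zS_{iz}a_{kz}$ is a sum over levels of harmonic functions of $k$ with prescribed values on $\mathcal C_j$. Finally, $\sum_fS_{if}Q^k_f$ is obtained for all $k$ from one solve, by symmetry of the grounded Green function.

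Discard the lines whose estimate of $\sum_z|Q^z_f|$ exceeds $2\ell$. By (S7), no light line is discarded. Every remaining line has $\sum_z|Q^z_f|\le2\ell$, and we recover its entries to within $\zeta$.

*Rounding.* Draw $\chi$ uniformly from $[\eta,2\eta]$, and call the numbers $\pm(\chi+i\eta)$, $i=0,1,\dots$, *thresholds*. Round each recovered entry toward zero to the nearest threshold, or to zero if there is none. Denote the result by $\hat Q^z_f$. Then

$$|\hat Q^z_f-Q^z_f|\le3\eta,\qquad|\hat Q^z_f|\le2|Q^z_f|,\qquad \hat Q^z_f\ne0\ \Rightarrow\ |Q^z_f|\ge\eta/2. \tag{S8}$$

In particular, each remaining line has at most $D$ nonzero entries.

*Sorting.* List the indices $z$ by decreasing level. When $\hat Q^z_f\neq0$, the *$z$-prefix* of $f$ is its sequence of rounded entries up to and including $z$. Let $n_z$ be the number of remaining lines that have a $z$-prefix. Discard simultaneously all lines that have, for some $z$, a $z$-prefix shared by fewer than $n_z/R$ lines. Sort the survivors lexicographically.

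At most $R$ different $z$-prefixes survive, and lines with the same prefix are consecutive. On the survivors, each $\hat Q^z$ therefore has at most $2R+1$ steps.

*Accuracy.* Recover sparse vectors $\hat a_{k\cdot}$ and $\hat Q^k$ with entrywise errors at most $\eta/\ell$ and $\eta$, respectively. This is possible by the norm bounds in (S6). Set

$$\hat I^k=\hat Q^k+\sum_z\hat a_{kz}\hat Q^z .$$

This function has $(\Lambda/\epsilon)^{O(1)}$ steps on the survivors. By (S6) and (S8), its error there is at most

$$\eta+3\Lambda\eta+(\eta/\ell)\,4\ell\le\epsilon/2 .$$

*Most lines survive.* Call a light line *safe* if none of its true entries $Q^z_f$ is within $3\zeta$ of a threshold. Only entries of size at least $\eta/2$ can be that close. There are at most $D$ of them, and each is that close with probability at most $6\zeta/\eta$. With Lemma S2(a), the expected number of safe lines is at least $0.8|F|$.

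Fix $z$ and consider the safe lines that have a $z$-prefix. By (S7), (S8) and Lemma S2(b) with $\eta/2$, all their $z$-prefixes are supported on one set of at most $d$ indices. Apply Lemma S1 to the currents $Q^{z'}$ with these indices. The vectors of true values lie in $N_0$ balls of radius $\zeta$.

If two safe lines fall in the same ball, then in each coordinate both recovered entries are within $3\zeta$ of the true entry of the first line. No threshold separates them, so they are rounded alike. Safe lines thus have at most $N_0$ different $z$-prefixes. The number of safe lines discarded is at most

$$\sum_zN_0n_z/R\le N_0D|F|/R=|F|/10 .$$

On average, at least $0.7|F|$ lines survive.

Start with all lines, and repeat the round on the discarded ones with fresh randomness. With high probability none is left after $O(\log M)$ rounds. Concatenate the orders and the step functions, and put $\hat I^{kl}=\hat I^k-\hat I^l$. Each round takes time $M(\Lambda/\epsilon)^{O(1)}$. ∎

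## Screening in the Linearized Model

*Proof of Theorem 2.* (a) Store $p_f-\bar p_f$ and $-p_f-\bar p_f$ in range-maximum trees over the order. On an interval where $\delta P_0\hat I^{kl}$ equals $y$, the estimated overload is

$$\max\Big\{\max_f(p_f-\bar p_f)+y,\ \max_f(-p_f-\bar p_f)-y\Big\}.$$

Each interval costs $O(\log M)$, and (5) bounds the error.

(b) The remaining lines must carry $p_e$ from the tail of $e$ to its head. Solving this rank-one modification and using the symmetry of $\mathbb L^\dagger$ gives the standard formula [2]

$$\nabla_f\phi=t_eI^f_e,\qquad t_e=\frac{p_e}{w_e(1-w_e\Omega_e)} . \tag{S9}$$

The numbers $\delta_e$ and $p_e/w_e=\tan\delta_e$ have the same sign, and $|\delta_e|\ge c|\tan\delta_e|$. Taking $f=e$ in (4) therefore gives $\Theta_e\ge c|t_e|$. In the DC model $p_e/w_e=\delta_e$, so this holds with $c=1$.

The number $1-w_e\Omega_e$ is the squared norm of column $e$ of $1-\Pi_w$, where $\Pi_w$ is the projection of (T4) for the weights $w$. It is at least $w_{\min}/(nw_{\max})$. By (T3) we obtain all $t_e$ within a factor $1\pm\epsilon'$, where $\epsilon'=c\epsilon/10$.

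Apply Theorem 1 with accuracy $\epsilon'$, and round the values of each $\hat I^f$ to multiples of $\epsilon'$. For each of the $O(1/\epsilon')$ values $y$, build a segment tree over the order. Insert, with label $\delta_f$, each interval on which $\hat I^f=y$. For a given position $e$, this tree returns the largest and the smallest label among the intervals containing $e$. These extremes determine $\max_f|\delta_f+\hat t_e\hat I^f_e|$. The error is at most $4\epsilon'|t_e|\le\epsilon\Theta_e$. ∎

## Screening in the Nonlinear Model

In this section constants may depend on $\Delta$, and $\|\cdot\|$ is the Euclidean norm. Let $\varphi$ be the odd function with $\varphi(x)=\min\{(x-1)_+,1\}/\ln2$ for $x\ge0$. If $U$ is uniform on $(0,1)$ and $|a|\le1$, direct integration gives

$$\mathbb E\,\varphi(a/U)=a. \tag{S10}$$

**Lemma S3.** *For $0<\gamma<1$, one can draw in time $M(\Lambda/\gamma)^{O(1)}$ a matrix $A$ with $(\Lambda/\gamma)^{O(1)}$ nonzero entries per row such that, for each fixed $y$,*

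$$\mathbb E\|(A-\Pi)y\|^2\le\gamma^2\|y\|^2,\qquad\mathbb E\big\||A|\,|y|\big\|^2\le C\Lambda^4\|y\|^2 .$$

*Proof.* By (T4), choose $\Gamma=C\Lambda^2$ with $\||\Pi|\|\le\Gamma/4$. Start from the all-ones vector $v^0$. The $\ell_1$ estimates in (T3), applied to the rows of $\Pi\operatorname{diag}(v^i)$, give vectors with

$$|\Pi|v^i\le\Gamma v^{i+1}\le2|\Pi|v^i .$$

Their norms at least halve at each step. Hence $v=\sum_{i\le\lceil\log_2M\rceil}v^i$ is positive and satisfies $|\Pi|v\le\Gamma v$.

Put $a_{fg}=\Pi_{fg}v_g/(\Gamma v_f)$, so that $\sum_g|a_{fg}|\le1$. With independent uniform variables $U_g$, define

$$x_{fg}=\frac{a_{fg}}{U_g},\qquad A^\circ_{fg}=\Gamma\frac{v_f}{v_g}\varphi(x_{fg}),\qquad W_{fg}=\Gamma\frac{v_f}{v_g}\mathbf 1\{|x_{fg}|\ge\tfrac12\}.$$

Then $\mathbb EA^\circ=\Pi$, $|A^\circ|\le2W$ and $\mathbb EW\le2|\Pi|$. The entries of a row are independent, and

$$\sum_{f,g}\mathbb EW_{fg}^2\,y_g^2\le2\Gamma\sum_gy_g^2\frac{(|\Pi|v)_g}{v_g}\le2\Gamma^2\|y\|^2 .$$

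So $(A^\circ-\Pi)y$ and $W|y|$ both have mean squared norm at most $C\Gamma^2\|y\|^2$.

In each row, $\sum_g\min(x_{fg}^2,1)$ has mean at most $2$. By the Chernoff bound it is $O(\log M)$ with high probability. The tail guarantee in (T3) therefore recovers all $x_{fg}$ to any accuracy $\zeta\le1/2$, with one solve per sketch row. Using the recovered values in $A^\circ$ gives a row-sparse matrix that is bounded entrywise by $2W$ and differs from $A^\circ$ by at most $2\zeta W$. Take $\zeta=\gamma/(C\Gamma)$ and average $C\Gamma^2/\gamma^2$ independent copies. ∎

*Proof of Theorem 3.* It suffices to obtain the error (7) up to a constant factor.

*Step 1: the nonlinearity as a set of transfers.* Put

$$\xi=\mathbb B\phi,\qquad h=\delta P_0\,\mathbb B(\mathbb B^\top\mathbb B)^\dagger(e_k-e_l),\qquad E=\|h\|^2 .$$

Since $b_f\ge w_f$, we have $E\le\delta P_0^2\Omega_{kl}$. Write $z_f=w_f\nabla_f\phi+R_f(\xi_f)$. Because $s'$ is $1$-Lipschitz, $|R_f'(x)|\le|x|$ and $|R_f(x)|\le x^2/2$. With $\rho_f=R_f(\xi_f)$, conservation of flow gives

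$$z=\delta P_0I^{kl}+\sum_g\rho_g\,(e_g-I^g). \tag{S11}$$

All entries of $e_g-I^g$ lie in $[-1,1]$. We will construct, with probability at least $0.9$, a vector $\hat\rho$ with at most $K'$ nonzero entries such that

$$\|\hat\rho\|_1\le CE,\qquad\Big\|\sum_g(\hat\rho_g-\rho_g)(e_g-I^g)\Big\|_\infty\le C\epsilon E. \tag{S12}$$

Substituting $\hat\rho$ and the step functions of Theorem 1 into (S11) then gives the required function. The pointwise median of $O(\log M)$ independent runs succeeds with high probability. The overload follows as in Theorem 2(a).

*Step 2: a sparse iteration.* The power flow equations read

$$\xi=h+\Pi\,r(\xi),\qquad r_f(x)=x-\sqrt{b_f}\,\big[s(\delta_f+x/\sqrt{b_f})-\sin\delta_f\big].$$

Each $r_f$ vanishes at zero and is $(1-c)$-Lipschitz, so $\|\xi\|\le\|h\|/c$. With independent matrices from Lemma S3, define $\xi^0=0$ and $\xi^t=h+A_tr(\xi^{t-1})$. The root mean square $\varepsilon_t$ of $\|\xi^t-\xi\|$ satisfies

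$$\varepsilon_t\le(1-c)\varepsilon_{t-1}+\gamma(\varepsilon_{t-1}+\|\xi\|).$$

Take $\gamma=\epsilon c^3/40$ and $T=\lceil C\log(2/\epsilon)\rceil$. Then $\varepsilon_T\le\epsilon c\|h\|/10$. With probability at least $0.99$ we therefore have $\|\xi^T-\xi\|\le\epsilon c\|h\|$, and so

$$\|\xi^T\|^2\le4E/c^2,\qquad\|R(\xi^T)-\rho\|_1\le3\epsilon E. \tag{S13}$$

We never compute $\xi^T$ in full.

*Step 3: sampling.* Use (T3) to find $\tau$ with $4E/c^2\le\tau\le16E/c^2$. For fresh uniform variables $U_f$, define

$$\Phi_f(x)=\tau\,\varphi\Big(\frac{x^2}{\tau U_f}\Big)\frac{R_f(x)}{x^2}.$$

This function vanishes for $x^2\le\tau U_f$, is bounded by $\tau$, and has Lipschitz constant at most $5\sqrt{\tau/U_f}$.

Condition on a value of $\xi^T$ satisfying (S13). By (S10), the independent variables $\Phi_f(\xi^T_f)$ have means $R_f(\xi^T_f)$. Their variances sum to at most $\tau^2$. Average $C\epsilon^{-2}\log M$ independent repetitions. Bernstein's inequality, applied to each of the $M$ coordinates in (S12), shows that this average satisfies the second bound there with high probability.

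Now suppose that in each repetition we know only values $\hat\xi_f$ with

$$|\hat\xi_f-\xi^T_f|\le\tfrac12\epsilon\sqrt{\tau U_f}\quad\text{for all }f. \tag{S14}$$

Let $\hat\rho$ be the average of the vectors $(\Phi_f(\hat\xi_f))_f$. Both $\Phi_f(\hat\xi_f)$ and $\Phi_f(\xi^T_f)$ vanish unless $(\xi^T_f)^2\ge\tau U_f/4$, and on average at most four lines satisfy this. Hence $\mathbb E\|\hat\rho\|_1\le4\tau$, and the expected $\ell_1$ distance to the previous average is at most $10\epsilon\tau$. Markov's inequality gives (S12), except with conditional probability $0.03$.

*Step 4: obtaining (S14).* Unroll the iteration. The value $\xi^T_f$ is given by a formula with at most $K'$ leaves. Each leaf corresponds to a path $f=f_0,\dots,f_i$, with $i<T$, through nonzero entries of $A_T,A_{T-1},\dots$. Attach to this leaf the number $h_{f_i}$ times the product of the absolute values of those entries. Collect these numbers in a vector $X_f$, padded with zeros to a common length.

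Since each $r_g$ is $1$-Lipschitz, the formula is a $1$-Lipschitz function of $X_f$ in the $\ell_1$ norm, and it vanishes at $X_f=0$. By Lemma S3 and independence,

$$\mathbb E\sum_f\|X_f\|_1^2=\mathbb E\Big\|\sum_{i<T}|A_T|\cdots|A_{T-i+1}|\,|h|\Big\|^2\le(C\Lambda^2)^{2T}E .$$

With high probability all $U_f$ exceed $M^{-C}$, and $\mathbb E[U^{-1};U\ge M^{-C}]=O(\log M)$. After enlarging $C_\Delta$, Markov's inequality gives $\sum_f\|X_f\|_1^2/U_f\le K'E$ in all repetitions, except with probability $0.02$.

For each leaf position $\pi$, apply (T3) to the vector $(X_{f,\pi}/\sqrt{U_f})_f$ with $\zeta=\epsilon/(2K'^2)$. Multiply the recovered entries by $\sqrt{U_f}$ and evaluate the formulas on them. This gives (S14). Only $K'^{O(1)}$ lines have a nonzero recovered entry, and all other $\hat\xi_f$ are zero.

Every sketch in Steps 3 and 4 is a linear function of $\delta P_0(e_k-e_l)$ whose matrix does not depend on the contingency. We precompute that matrix with one solve per row. A query then reads two of its columns. Enlarging $C_\Delta$ once more gives the stated times. ∎

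## Hardness of Relative Accuracy

*Proof of Proposition 4.* Under SETH, for every $\gamma>0$ there is a constant $C$ such that the following problem cannot be solved in time $O(N^{2-\gamma/2})$ [17]. Given nonempty sets $\mathcal A_1,\dots,\mathcal A_N,\mathcal B_1,\dots,\mathcal B_N\subseteq\{1,\dots,D\}$, with $D=\lceil C\log N\rceil\ge2$, decide whether some $\mathcal A_i$ is disjoint from some $\mathcal B_j$.

Join nodes $1,\dots,D$ to $o$ with weight $1$. Join a node $x_i$ to each element of $\mathcal A_i$. Join a node $y_j$ to $o$ and to each element outside $\mathcal B_j$. Give all lines at $x_i$ and $y_j$ the weight $\omega=1/(20ND^2)$. Give the line $(y_j,o)$ the rating $\omega/\deg(y_j)$, where $\deg$ counts neighbors, and give all other lines the rating $10$.

Inject a unit current at $x_i$ and ground $o$. Eliminating the $x$ and $y$ nodes shows that the potentials $v$ of the nodes $1,\dots,D$ satisfy

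$$(1+\omega Y)v=\mathbf 1_{\mathcal A_i}/|\mathcal A_i|,\qquad0\preceq Y\preceq2N .$$

The relative loading of $(y_j,o)$ is $\sum_{t\notin\mathcal B_j}v_t$. This is within $0.1/D$ of $1-|\mathcal A_i\cap\mathcal B_j|/|\mathcal A_i|$. The largest relative loading is therefore at least $1-0.1/D$ if $\mathcal A_i$ is disjoint from some $\mathcal B_j$, and at most $1-0.9/D$ otherwise.

Accuracy $\epsilon=1/(10D)$ separates the two cases. Since $M=O(N\log N)$ and $\Lambda=O(\log N)$, the proposed algorithm would solve the disjointness problem in time $N^{2-\gamma}(\log N)^{O(1)}$, a contradiction. ∎
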